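# Lazy Self-Priming in Online Linear Regression: Sparse-Logarithmic Regret and a Tight Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature priming rescales the features and refits minimum-norm least squares on all past examples. Warmuth and Amid asked at COLT 2023 whether such updates have good online regret on sparse targets. Xu, Fu, Zhang and Tao showed that the three proposed primes all miss the benchmark $O(k\log(ed/k))$. We give an explicit priming rule that meets it. The rule performs one Moore–Penrose refit per round and does not know the sparsity $k$ or the horizon $T$. When the refit has large norm, its squared coefficients are averaged into the squared primes; otherwise the primes stay fixed. On every bounded sequence realized by a $k$-sparse vector in the unit $\ell_1$ ball, the clipped regret is
$$O\!\left(\min\left\{T,\ \frac{k\log(2d)}{\log(2k)},\ \sqrt d\right\}\right).$$
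For all $T,d,k$, this rate is optimal among rules whose primes are nonzero and continuous in the newest example. The lower bound allows randomization and unlimited computation, and it covers priming by exponentiated-gradient weights. The upper-bound argument extends to ridge refits with noisy labels and to maximum-margin refits for sparse disjunctions.

## 1 Introduction

When a linear target depends on few of $d$ features, multiplicative updates learn it online with regret logarithmic in $d$ (Littlestone, 1988; Kivinen and Warmuth, 1997). Minimum-norm least squares can have regret linear in $d$ on the same targets (Warmuth and Vishwanathan, 2005). Warmuth and Amid (2023) proposed a simple repair: multiply each feature by a data-dependent *prime* and run least squares on the rescaled data. They found that this works experimentally and asked for online regret bounds.

Xu et al. (2026) studied the univariate, Pearson and multivariate primes of that proposal. Each has regret $\Omega(\min\{T,\sqrt d\})$ on a one-sparse target, so none attains the sparse-logarithmic benchmark $O(k\log(ed/k))$. Their general upper bound, four times the rank of the design, also holds without priming. This leaves open whether an explicit prime can give least squares the intended guarantee.

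We show that one can. Our rule uses the same past-only Moore–Penrose refit, but carries its primes from round to round and changes them rarely. A change is a coordinatewise average involving the refit just computed. The regret is $O(k\log(2d)/\log(2k))$ for all $k$ simultaneously, and $O(\sqrt d)$ on the entire $\ell_1$ ball.

The proof tracks the squared norm of the refit in the primed coordinates, which we call its cost. While the primes are fixed, prediction loss raises this cost. A large cost in turn certifies that the refit is large, relative to the primes, somewhere on the unknown support. This second fact extends the target-mass identity that Xu et al. used for their lower bounds. If we re-prime only when the cost is large, each change makes progress on the support, and only constant loss occurs between changes.

The resulting rate is exact for a broad class of rules. Scaling an example toward zero leaves its interpolation constraint unchanged, but hides it from any prime that depends continuously on it. We use such examples to displace the refit along nuisance directions while revealing little about the target. In particular, exponentiated gradient has regret $O(\log d)$ on the $\ell_1$ ball, yet least squares primed with its weights has worst-case regret $\Omega(\sqrt d)$.

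The certificate does not need exact interpolation. We also obtain dimension-logarithmic bounds for ridge and maximum-margin refits on the full history.

## 2 Problem setup

Inputs satisfy $x_t\in[-1,1]^d$. Until Section 6, labels are $y_t=x_t^\top u$ for a fixed vector in
$$\mathcal U_k=\{u\in\mathbb R^d:\ \|u\|_1\le1,\ |\operatorname{supp}(u)|\le k\},\qquad 1\le k\le d.$$
This class contains the averages $u_S=|S|^{-1}\sum_{j\in S}e_j$ with $1\le|S|\le k$. The rows of $X_{<t}$ are the inputs before round $t$, and $y_{<t}$ holds their labels.

A *priming rule* chooses $\pi_t\in\mathbb R^d$ from these past examples. With $D_t=\operatorname{diag}(\pi_t)$, it computes
$$z_t=(X_{<t}D_t)^\dagger y_{<t},\qquad w_t=D_tz_t,\qquad \widehat y_t=x_t^\top w_t,\tag{1}$$
where $z_1=0$. The *cost* of the refit is $J_t=\|z_t\|_2^2$. Let $\widetilde y_t$ be $\widehat y_t$ clipped to $[-1,1]$. The comparator has zero loss, so the regret is $\mathcal R_T^{\rm clip}=\sum_{t\le T}(\widetilde y_t-y_t)^2$.

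Logarithms are natural unless a base is shown. Throughout,
$$\kappa=\min\{k,\sqrt d\},\qquad R=\frac{\kappa\log(2d)}{\log(2\kappa)}.$$
Thus $R\ge1$, and $R$ has the order of $\min\{k\log(2d)/\log(2k),\sqrt d\}$.

**Definition 1 (Lazy self-priming).** Maintain a vector $\nu\in\mathbb R_{\ge0}^d$, initially zero. In round $t$, predict by (1) with
$$\pi_{t,i}=\sqrt{1/d+\nu_i}.$$
If $J_t\le64$, keep $\nu$. Otherwise, after predicting, apply the following update with $z=z_t$:
$$\nu_i\leftarrow\frac{\nu_i+\eta_n\,z_i^2/\|z\|_2^2}{1+\eta_n},\qquad \eta_n=\frac{\log(2d)}{n}.\tag{2}$$
Here $n$ counts the updates, including the current one.

Update (2) preserves $\sum_i\nu_i\le1$. Consequently,
$$1/d\le\pi_{t,i}^2\le2,\qquad \|\pi_t\|_2^2\le2.\tag{3}$$

The rule begins as ordinary minimum-norm least squares. Its first update gives $\pi_i^2=1/d+c\,p_i^2$, where $p=X_{<t}^\dagger y_{<t}$ and $c>0$. This is the multivariate prime of Warmuth and Amid with a floor. Later updates use the already primed fit.

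## 3 Expensive interpolation as a certificate

The cost is tied both to the comparator and to the learner's loss.

**Lemma 2 (Cost identities).** Suppose that $\pi_t$ has no zero entry.

(a) We have $\sum_i u_i z_{t,i}/\pi_{t,i}=J_t$.

(b) If $\pi_{t+1}=\pi_t$, then $(\widehat y_t-y_t)^2\le\|\pi_t\|_2^2\,(J_{t+1}-J_t)$.

*Proof.* The vector $z_t$ is the projection of the origin onto the affine set $\{z:X_{<t}D_tz=y_{<t}\}$. Hence $z_t^\top z=J_t$ for every $z$ in that set. Taking $z=D_t^{-1}u$ proves (a).

If the prime is unchanged, $z_{t+1}$ also belongs to the set, so $\|z_{t+1}-z_t\|_2^2=J_{t+1}-J_t$. The next refit interpolates example $t$, which gives
$$y_t-\widehat y_t=(D_tx_t)^\top(z_{t+1}-z_t).$$
Cauchy–Schwarz and $\|D_tx_t\|_2\le\|\pi_t\|_2$ prove (b). ∎

For $u=e_1$, part (a) is the identity $w_1=\pi_1^2J$ of Xu et al. (2026).

Call an application of (2), with vector $z\ne0$ at prime $\pi$, *certified for $u$* if
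$$\sum_i u_i\frac{z_i}{\pi_i}\ge8\|z\|_2.\tag{4}$$
By Lemma 2(a), the observable condition $J_t>64$ certifies the update for every consistent comparator. We next bound the number of certified updates, using one scalar estimate.

**Lemma 3 (Logarithmic gain).** If $0<\eta\le\log(2\kappa)/(8\kappa)$ and $2\le r\le8\kappa$, then $\log(1+\eta r^2)\ge\eta r$.

*Proof.* Put $\tau=\eta r\le\log(2\kappa)$. We need $e^\tau-1\le\tau r$. If $\tau\le1$, then $e^\tau-1\le2\tau\le\tau r$. If $\tau>1$, we use that $e^\tau/\tau$ increases on $[1,\infty)$:
$$e^\tau\le\tau\,\frac{2\kappa}{\log(2\kappa)}\le\frac{\tau}{\eta}=r\le\tau r.\qquad∎$$

**Theorem 4 (Re-priming budget).** Let $u\in\mathcal U_k$. If $N$ successive updates (2), starting from $\nu=0$, are all certified for $u$, then $N+1\le25R$.

*Proof.* Let $S=\operatorname{supp}(u)$ and $v_j=|u_j|+1/k$ for $j\in S$. Then $\sum_{j\in S}v_j\le2$. Define
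$$\Phi=\sum_{j\in S}v_j\log\pi_j^2 .$$
By (3), any two values of $\Phi$ differ by at most $2\log(2d)$.

Consider update $n\ge n_0:=\lceil8R\rceil$. Its step $\eta=\eta_n$ is at most $\log(2\kappa)/(8\kappa)$. Put $h_i=z_i/(\pi_i\|z\|_2)$. The new prime $\pi'$ satisfies
$$(\pi_i')^2=\frac1d+\frac{\nu_i+\eta\pi_i^2h_i^2}{1+\eta}\ \ge\ \pi_i^2\,\frac{1+\eta h_i^2}{1+\eta}.\tag{5}$$

Let $r_j=\min\{|h_j|,8\kappa\}$. We claim that $\sum_{j\in S}v_jr_j\ge8$. If no coordinate of $S$ is truncated, this follows from (4). Otherwise some $j\in S$ has $8\kappa<|h_j|\le1/\pi_j\le\sqrt d$. This forces $\kappa=k$, and that coordinate alone contributes $v_jr_j\ge8$.

Coordinates with $r_j<2$ contribute at most $4$ to the sum. The others therefore contribute at least $4$. By (5) and Lemma 3,
$$\Phi'-\Phi\ \ge\ \sum_{j\in S}v_j\log(1+\eta r_j^2)-2\log(1+\eta)\ \ge\ 4\eta-2\eta=2\eta .$$

If $N\ge n_0$, summing this inequality gives
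$$2\log(2d)\ \ge\ \sum_{n=n_0}^N\frac{2\log(2d)}n\ \ge\ 2\log(2d)\log\frac{N+1}{n_0}.$$
Thus $N+1\le en_0$, which also holds if $N<n_0$. Finally, $en_0\le9eR\le25R$. ∎

The theorem uses nothing about the vectors $z$ except (4). In particular, the data set may change between updates.

## 4 Sparse-logarithmic regret from one refit per round

An *epoch* is a maximal run of rounds with no update between them. A change of prime can lower the cost, after which further loss can raise it again. Theorem 4 limits how often this happens.

**Theorem 5 (Regret of lazy self-priming).** For all $T,d,k$ and every sequence in $[-1,1]^d$ realized by some $u\in\mathcal U_k$, lazy self-priming makes fewer than $25R$ updates and satisfies
$$\mathcal R_T^{\rm clip}\le\min\{3400R,\ 4\operatorname{rank}(X_{1:T})\}.$$

*Proof.* Every update is certified, so there are at most $25R$ epochs. Consider an epoch consisting of rounds $a,\dots,b$. We have $J_t\le64$ for $a\le t<b$. Clipping does not increase the loss. If $b-a\ge2$, Lemma 2(b) and (3) therefore give
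$$\sum_{t=a}^{b-2}(\widetilde y_t-y_t)^2\le2(J_{b-1}-J_a)\le128.$$
At most two rounds of the epoch remain, and each has clipped loss at most $4$. The total loss is at most $136\cdot25R=3400R$.

The second bound is the rank argument of Xu et al. (2026). The primes are nonzero, so $w_t$ interpolates the history. It therefore predicts exactly whenever $x_t$ lies in the span of the earlier inputs. ∎

**Corollary 6 (Uniform sparse-logarithmic regret).** There is a universal constant $C$ such that lazy self-priming has
$$\mathcal R_T^{\rm clip}\le Ck\log(ed/k)$$
for all $T,d,k$ and every sequence in $[-1,1]^d$ realized by a vector in $\mathcal U_k$.

*Proof.* If $k\le\sqrt d$, then $\log(2d)\le2\log(ed/k)$, so $R\le3k\log(ed/k)$. If $k>\sqrt d$, then $R\le2\sqrt d\le2k$. ∎

This is the guarantee that Xu et al. refute for the three original primes, under the same protocol and the same refit.

## 5 Continuous primes cannot improve the rate

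Lazy self-priming sees the data only through its own refits. One might expect a prime computed by a stronger learner to do better.

Call a possibly randomized priming rule *continuous* if the following holds. For every $t$, every choice of the first $t-1$ examples and every random tape, $\pi_{t+1}$ converges to a vector with no zero entry as $(x_t,y_t)\to0$. The dependence on earlier examples is unrestricted.

Priming by the positive weights of exponentiated gradient is continuous. So is priming by any positive continuous function of a ridge or elastic-net estimate with a prescribed penalty. Lazy self-priming is continuous because $\pi_{t+1}$ does not depend on example $t$.

**Theorem 7 (Exact frontier for continuous priming).** There is a universal $c>0$ with the following property. For all $T,d,k$ and every continuous priming rule, some fixed sequence in $[-1,1]^d$, realized by an average $u_S$ with $|S|\le k$, gives
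$$\mathbb E\,\mathcal R_T^{\rm clip}\ge c\min\{T,R\}.$$
The minimax regret of continuous priming over $\mathcal U_k$ is therefore $\Theta(\min\{T,R\})$, and lazy self-priming attains it for all $k$ simultaneously.

The construction alternates two examples. The first has very small scale and imposes a constraint that involves both a few candidate target coordinates and a large nuisance direction. The prime barely responds, and the refit absorbs the label mainly through the nuisance direction. The second example presents that direction at full scale with label zero, causing constant expected loss. Each such cycle shrinks the candidate set for one part of the support by a factor $O(\kappa^2)$. There are $\Theta(\kappa)$ parts, which allows $\Theta(R)$ cycles. Appendix A gives the proof.

The hypothesis on the rule cannot simply be dropped. A prime obtained by solving a convex program on the complete history can reproduce a classical $p$-norm predictor.

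**Proposition 8 (An implicit prime).** Let $d\ge3$, $q=2\log d$ and $p=q/(q-1)$. Let $w_t^*$ be the interpolant of the history with least $\ell_p$ norm, and put $\pi_{t,i}=|w^*_{t,i}|^{1-p/2}$. Then (1) returns $w_t^*$, and the regret is at most $2e\log d$ whenever $\|u\|_1\le1$.

*Proof.* By optimality, the vector with entries $\operatorname{sign}(w^*_{t,i})|w^*_{t,i}|^{p-1}$ lies in the row space of $X_{<t}$. Multiplying it by $D_t$ gives a vector $z$ in the row space of $X_{<t}D_t$ with $D_tz=w_t^*$. Hence $z=z_t$.

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ for $1<p\le2$ (Ball et al., 1994). Since $w_{t+1}^*$ is feasible in round $t$,
$$(p-1)\|w_{t+1}^*-w_t^*\|_p^2\le\|w_{t+1}^*\|_p^2-\|w_t^*\|_p^2 .$$
The error in round $t$ is $x_t^\top(w_{t+1}^*-w_t^*)$, and $\|x_t\|_q^2\le e$. By Hölder's inequality, the total loss is at most $e\|u\|_p^2/(p-1)\le2e\log d$. ∎

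Here the convex program has already produced the predictor before any least-squares fit is made.

## 6 The certificate survives noise and margins

Now allow arbitrary labels $y_t\in[-1,1]$. Fix $\lambda\ge2$ and $\sigma\ge0$. In the ridge version of Definition 1, $z_t$ attains
$$F_t=\min_z\ \|X_{<t}D_tz-y_{<t}\|_2^2+\lambda\|z\|_2^2 .$$
Update (2) is applied when $F_t>\sigma^2(t-1)+65\lambda$ and $z_t\ne0$.

**Theorem 9 (Ridge self-priming).** Let $u\in\mathcal U_k$ and $\xi_t=y_t-x_t^\top u$. The bound
$$\sum_{t=1}^T(\widetilde y_t-y_t)^2-\sum_{t=1}^T\xi_t^2\le3700\,\lambda R$$
holds in each of the following cases.

(a) It holds deterministically if $\sigma=0$ and $\sum_t\xi_t^2\le\lambda$.

(b) It holds with probability at least $1-\delta$ if each $\xi_t$ has mean zero and variance $\sigma^2$ given the past and $x_t$, and $\lambda=3\sigma\sqrt{T\ell}+3\ell$ with $\ell=\log(4d/\delta)$.

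The inputs may be adversarial in both cases. The role of the cost is taken by the excess of $F_t$ over the comparator's loss. Appendix B gives the details.

For classification, suppose that $y_t\in\{\pm1\}$ and $y_tx_t^\top u\ge\gamma$ for a known $\gamma>0$. In Definition 1, let $z_t$ be the least-norm vector satisfying $y_sx_s^\top D_tz\ge\gamma$ for all $s<t$, and predict the sign of $\widehat y_t$.

**Corollary 10 (Maximum-margin self-priming).** If $u\in\mathcal U_k$, this rule makes at most $25R\,(128/\gamma^2+2)$ mistakes. In particular, it learns monotone disjunctions of $k$ out of $d$ variables with $O(k^3\log(2d))$ mistakes.

*Proof.* Projection onto a convex set gives $z_t^\top z\ge J_t$ for every feasible $z$. Taking $z=D_t^{-1}u$ shows that all updates are certified. Within an epoch, taking $z=z_{t+1}$ gives $\|z_{t+1}-z_t\|_2^2\le J_{t+1}-J_t$. A mistake implies $y_tx_t^\top(w_{t+1}-w_t)\ge\gamma$, and so raises the cost by at least $\gamma^2/2$. The epoch count in Theorem 5 now applies.

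For a disjunction over $S$ on $\{0,1\}^d$, append a constant feature and take $u=(2\cdot\mathbf 1_S,-1)/(2k+1)$. This vector has unit $\ell_1$ norm, sparsity $k+1$ and margin $1/(2k+1)$. ∎

## 7 Related work

Warmuth and Amid (2023) introduced priming and posed the regret question. We adopt the protocol and benchmark of Xu et al. (2026). Their target-mass identity is the one-sparse case of Lemma 2(a). Appendix A builds on their ideas of cheap nuisance interpolation and averaging over two signs. Their lower bounds concern specific primes, whereas Theorem 7 concerns all continuous ones. We know of no earlier closed-form prime for (1) with regret logarithmic in $d$.

**Sparse regret and multiplicative weights.** Exponentiated gradient (Kivinen and Warmuth, 1997) and the $p$-norm algorithms (Gentile, 2003) have realizable regret $O(\log d)$ on the $\ell_1$ ball. Proposition 8 is the standard $p$-norm argument written as a priming rule. Gerchinovitz (2013) obtains sparsity regret bounds by exponential weighting. Tracking the logarithms of the weights on a hidden support goes back to Winnow (Littlestone, 1988) and to Clarkson (1995). Our floor resembles fixed share (Herbster and Warmuth, 1998). Rare recomputation appears, for computational reasons, in Abbasi-Yadkori et al. (2011).

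**Iterative reweighting.** Refitting with weights derived from a previous fit underlies FOCUSS (Gorodnitsky and Rao, 1997), iteratively reweighted least squares (Daubechies et al., 2010) and linear recursive feature machines (Radhakrishnan et al., 2025; Cheng et al., 2026). Their recovery guarantees concern a fixed sample under assumptions on the design. Proportionate adaptive filters (Duttweiler, 2000) reweight online but take gradient steps.

Update (2) is a damped form of the multiplicative algorithm for optimal design (Silvey et al., 1978). The closest analysis is that of Ene and Vladu (2019). They multiply weights by squared normalized dual coordinates and approximate basis pursuit on a fixed system with $\widetilde O(d^{1/3})$ solves. Our additions are a bound on the number of updates in terms of sparsity, valid while constraints keep arriving, and a trigger that turns this bound into regret.

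## 8 Scope and limitations

Lazy self-priming is a new rule, and the negative results for the three original primes stand. It stores one vector and one counter in addition to the data, so it depends on the order of the examples. Its threshold uses the normalization $\|u\|_1\le1$. For a known bound $B\ge1$, the threshold $64B^2$ gives regret $O(B^2R)$ by the same proof. We have not optimized constants.

The rate is optimal among all online algorithms for bounded $k$, by Appendix A.1. For growing $k$ it is optimal among continuous Moore–Penrose priming rules, and exponentiated gradient does better. Theorem 7 does not cover ridge refits, zero primes, or primes that are discontinuous in the newest example.

Theorem 9 needs a known loss budget or noise variance. We do not claim that it or Corollary 10 is tight.

## 9 Conclusion

Feature priming can attain sparse-logarithmic regret with one least-squares refit per round. It suffices to accumulate the primes from earlier refits and to change them only when interpolation becomes expensive. The rate $\Theta(\min\{T,\ k\log(2d)/\log(2k),\ \sqrt d\})$ is the best available to any continuous prime. It remains open whether a comparably simple full-history rule has regret $\sqrt T\operatorname{poly}(k,\log d)$ for arbitrary labels.

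## Appendix A. Proof of the frontier for continuous priming

The upper bound in Theorem 7 follows from Theorem 5. For the lower bound, we construct a finitely supported distribution over realizable sequences, independent of the learner's random tape. Averaging then gives one fixed sequence. A construction longer than $T$ rounds is truncated, and a shorter one is padded with zero examples.

### A.1 Small cases

Suppose that $\kappa<60$ or $T=1$. First present the all-ones input with label $1$. The empty-history prediction is zero and loses $1$.

Choose the target coordinate uniformly among the first $2^{\lfloor\log_2d\rfloor}$ coordinates. In the next $\lfloor\log_2d\rfloor$ rounds, let feature $i$ display the successive binary digits of $i-1$ as signs, starting with the least significant. Each label is a fresh fair sign, so any prediction has expected loss at least $1$.

The expected regret is at least $\min\{T,1+\lfloor\log_2d\rfloor\}$. This suffices when $T=1$. When $\kappa<60$, it suffices because $R\le120(1+\lfloor\log_2d\rfloor)$.

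### A.2 The construction

Assume now that $\kappa\ge60$ and $T\ge2$, so $d\ge3600$. Group the coordinates into $P=\lfloor d/2\rfloor$ pairs $(i,+),(i,-)$. A leftover coordinate is always zero. Set
$$s=\lfloor\kappa/60\rfloor,\qquad K=(24s)^2,\qquad L=\lfloor\log_K(P/2)\rfloor .$$
Since $K\le0.16d\le P/2$, we have $L\ge1$. Also $s\ge\kappa/120$, $\log K\le2\log(2\kappa)$ and $P/2\ge\sqrt{2d}$. Therefore
$$sL\ge\frac{\kappa}{120}\cdot\frac{\log(2d)}{8\log(2\kappa)}=\frac R{960}.\tag{6}$$

There are $s$ stages, each consisting of $L$ two-round cycles. Maintain a pool of pairs, initially all of them. At the start of a stage, the candidate set $\mathcal C$ is the current pool. Cycle $l=1,\dots,L$ of the stage proceeds as follows.

1. Draw disjoint sets $A_+,A_-\subset\mathcal C$, each of size $K^{L-l}$, uniformly at random. Let $A=A_+\cup A_-$. Draw independent fair signs $b$ and $\varepsilon_i$ for $i\in\mathcal C\setminus A$.

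2. With $f_i=e_{i,+}-e_{i,-}$, define
$$\chi=\sum_{i\in A_+}(e_{i,+}+e_{i,-})-\sum_{i\in A_-}(e_{i,+}+e_{i,-}),\qquad \zeta=\sum_{i\in\mathcal C\setminus A}\varepsilon_if_i,\qquad a=\zeta+s\chi .$$

3. Present the example $(\rho a/s,\ \rho b/s)$, followed by $(\zeta,0)$. The scale $\rho\in(0,1]$ is a deterministic number for this cycle, chosen in A.4.

4. Replace $\mathcal C$ by $A_b$. If $l=1$, remove $A$ from the pool.

At most $2sK^{L-1}\le K^L$ pairs are ever removed, and $P\ge2K^L$. Thus $|\mathcal C|\ge K^{L-l+1}$ at the start of cycle $l$. Each candidate therefore belongs to $A$ with probability at most $2/K$. The vectors $\chi$ and $\zeta$ have disjoint supports, so all inputs lie in $[-1,1]^d$.

Each stage ends with a single candidate pair. Let $u$ be the average of the $2s\le k$ coordinate vectors in these pairs. It is constant on every pair, so $\zeta^\top u=0$ in every cycle. The set $A$ contains exactly one selected pair, and that pair lies in $A_b$. Hence $\chi^\top u=b/s$ and $a^\top u=b$. The vector $u$ thus realizes all labels.

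**Lemma 11 (Restricted rank).** At the start of a cycle, the earlier inputs restricted to the coordinates of $\mathcal C$ span a space of dimension at most $s$.

*Proof.* The earlier inputs are spanned by the earlier vectors $\chi$ and $\zeta$. From each previous stage, only the first $\zeta$ can be nonzero on $\mathcal C$, since all its other vectors are supported on pairs removed from the pool. This gives at most $s-1$ vectors. From the current stage, each earlier $\zeta$ vanishes on $\mathcal C$, and each earlier $\chi$ is constant there. This adds at most one dimension. ∎

### A.3 Loss in one cycle

**Lemma 12 (A prime fixed before the cycle).** Fix the history before a cycle and a prime $\pi$ with no zero entry. If the refit for the cycle's second round uses $\pi$, the expected clipped loss in that round is at least $1/192$, for every $\rho>0$.

*Proof.* Let $D=\operatorname{diag}(\pi)$. In this proof, norms and orthogonality refer to $\langle v,v'\rangle=v^\top D^2v'$. Write $v^\perp$ for the component of $v$ orthogonal to all inputs preceding the cycle. We first show that
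$$\Pr\big(\|\zeta^\perp\|\ge3s\|\chi\|\big)\ge1/24.\tag{7}$$

Let $V$ be the span in Lemma 11, viewed as a space of vectors supported on $\mathcal C$. Discarding coordinates cannot increase a distance, so $\|\zeta^\perp\|\ge\operatorname{dist}(\zeta,V)$.

The vectors $f_i$, $i\in\mathcal C$, are orthogonal, with squared norms $\omega_i=\pi_{i,+}^2+\pi_{i,-}^2$. Put $\beta_i=\|\operatorname{Proj}_Vf_i\|^2/\omega_i$. Bessel's inequality gives $\sum_i\beta_i\le\dim V\le s$. Hence $H=\{i\in\mathcal C:\beta_i>1/2\}$ has at most $2s$ elements. Let $M=\sum_{i\in\mathcal C\setminus H}\omega_i$, which is positive because $|\mathcal C|\ge K>2s$.

The probability that $A$ meets $H$ is at most $4s/K\le1/4$. By Markov's inequality, the probability that $\sum_{i\in A\setminus H}\omega_i>8M/K$ is at most $1/4$. With probability at least $1/2$, neither event occurs, and then
$$\|\chi\|^2=\sum_{i\in A}\omega_i\le\frac{8M}K=\frac M{72s^2}.$$

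Fix such sets $A_+,A_-$, and let $Z=\operatorname{dist}(\zeta,V)^2$. Averaging over the signs $\varepsilon_i$ gives
$$\mathbb EZ=\sum_{i\in\mathcal C\setminus A}\omega_i(1-\beta_i)\ge\frac12\Big(M-\frac{8M}K\Big)\ge\frac M4 .$$
Write $Z=\|\sum_i\varepsilon_i\bar f_i\|^2$, where $\bar f_i=f_i-\operatorname{Proj}_Vf_i$. Then
$$\mathbb EZ^2=(\mathbb EZ)^2+2\sum_{i\ne j}\langle\bar f_i,\bar f_j\rangle^2\le3(\mathbb EZ)^2 .$$
By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2\ge M/8$ with probability at least $1/12$. Since $M/8\ge9s^2\|\chi\|^2$, this proves (7).

The event in (7) does not involve $b$. On this event, $\|a^\perp\|\ge2s\|\chi\|>0$. Let $\bar w$ be the refit with prime $\pi$ on the examples preceding the cycle. The cycle's first example adds the constraint $a^\top w=b$, regardless of $\rho$. The new refit is
$$w=\bar w+(b-a^\top\bar w)\frac{D^2a^\perp}{\|a^\perp\|^2}.$$
Indeed, this vector satisfies all the constraints and $D^{-2}w$ lies in the span of the inputs. These two properties characterize (1).

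The raw prediction on $\zeta$ is therefore $\theta_0+b\theta$, where $\theta_0$ does not depend on $b$ and
$$\theta=\frac{\langle\zeta,a^\perp\rangle}{\|a^\perp\|^2}=1-\frac{s\langle\chi,a^\perp\rangle}{\|a^\perp\|^2}\ge1-\frac{s\|\chi\|}{\|a^\perp\|}\ge\frac12 .$$
For at least one value of $b$, this prediction has magnitude at least $1/2$. The label is zero, so the clipped loss is then at least $1/4$. The expected loss is at least $\frac1{24}\cdot\frac12\cdot\frac14=\frac1{192}$. ∎

### A.4 Choosing the scales

Choose the scales in chronological order. Suppose those of all earlier cycles are fixed. As the current $\rho$ tends to zero, the prime used in the cycle's second round converges to a vector with no zero entry. By the definition of continuity, this limit depends only on the earlier history and the random tape. It is therefore independent of the cycle's fresh draws, given that history.

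The interpolation constraints do not depend on $\rho$. For fixed constraints, the refit is a continuous function of a prime with nonzero entries. Lemma 12 and bounded convergence show that the expected clipped loss in the second round has limit at least $1/192$. Fix $\rho>0$ for which it is at least $1/200$. Later choices do not affect this loss.

Summing over the cycles completed by round $T$ and using (6),
$$\mathbb E\,\mathcal R_T^{\rm clip}\ge\frac1{200}\min\{\lfloor T/2\rfloor,\ sL\}\ge\frac{\min\{T,R\}}{192000}.\qquad∎$$

## Appendix B. Proof of the ridge bound

Let $G_t=\sum_{s<t}\xi_s^2$, $E_t=F_t-G_t$ and $J_t=\|z_t\|_2^2$. We first establish that, for every $t\le T+1$,
$$|G_t-\sigma^2(t-1)|\le\lambda\qquad\text{and}\qquad E_t\ge-4\lambda .\tag{8}$$

In case (a), both inequalities follow from $G_t\le\lambda$ and $F_t\ge0$.

In case (b), we use Freedman's (1975) inequality. If a martingale starts at zero, has increments bounded in absolute value by $B$, and has total conditional variance at most $v$, then its absolute value ever exceeds $\lambda$ with probability at most
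$$2\exp\!\left(-\frac{\lambda^2}{2(v+B\lambda/3)}\right).$$
Apply this to $G_t-\sigma^2(t-1)$ and to the $d$ coordinates of $X_{<t}^\top\xi_{<t}$. Since $|\xi_t|\le2$, we may take $B=4$ and $v=4\sigma^2T$ for all of them. Our choice of $\lambda$ satisfies $\lambda^2\ge9\sigma^2T\ell+3\ell\lambda$, so the total failure probability is at most $2(d+1)e^{-\ell}\le\delta$.

Outside the failure event, the first part of (8) holds and $\|X_{<t}^\top\xi_{<t}\|_\infty\le\lambda$. By (3), $\|w_t\|_1\le\sqrt{2J_t}$. Expanding the squared residual gives
$$E_t\ge\lambda J_t-2\xi_{<t}^\top X_{<t}(w_t-u)\ge\lambda\big(J_t-2\sqrt{2J_t}-2\big)\ge-4\lambda .$$
The rest of the proof is deterministic given (8).

**The updates are certified.** Put $z^*=D_t^{-1}u$. The convex function $z\mapsto\|X_{<t}D_tz-y_{<t}\|_2^2$ takes the value $G_t$ at $z^*$. At $z_t$ it has value $F_t-\lambda J_t$ and gradient $-2\lambda z_t$. Convexity gives
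$$E_t\le\lambda\,(2z_t^\top z^*-J_t).$$
If $F_t>\sigma^2(t-1)+65\lambda$, then $E_t>64\lambda$ by (8). Hence $2z_t^\top z^*>64+J_t\ge16\sqrt{J_t}$. In particular $z_t\ne0$, and (4) holds. Theorem 4 bounds the number of epochs by $25R$. In every round without an update, $E_t\le66\lambda$.

**Loss within an epoch.** At the point $z_t+\Delta$, the ridge objective of round $t$ is at least $F_t+\lambda\|\Delta\|_2^2$. If the prime is unchanged in round $t+1$, then
$$F_{t+1}-F_t\ge\min_\Delta\Big\{\lambda\|\Delta\|_2^2+\big(y_t-\widehat y_t-(D_tx_t)^\top\Delta\big)^2\Big\}=\frac{(y_t-\widehat y_t)^2}{1+\|D_tx_t\|_2^2/\lambda}.$$
By (3) and clipping,
$$(\widetilde y_t-y_t)^2\le(1+2/\lambda)\,(E_{t+1}-E_t+\xi_t^2).$$

Sum this over all but the last two rounds of each epoch. The differences of $E_t$ telescope to at most $70\lambda$ per epoch, and the omitted rounds cost at most $8$ per epoch. Since $\lambda\ge2$,
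$$\sum_{t=1}^T(\widetilde y_t-y_t)^2-G_{T+1}\le25R\,(140\lambda+8)+\frac{2G_{T+1}}\lambda .$$
In both cases $G_{T+1}\le\sigma^2T+\lambda\le\lambda^2+\lambda$, so the last term is at most $3\lambda$. The right-hand side is at most $3700\lambda R$. ∎
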